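# A Logarithmic Law for Rate-Limited Feedback in the Scrambled Deterministic Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study rate-limited feedback on a variant of the symmetric deterministic interference channel with direct gain $n$ and cross gain $m$, where $2\le m\le 2n/3$. In this variant, the signal levels that collide with the interference first pass through a fresh uniformly random function, known only to the receiver. The sum-rate capacities with no feedback and with unlimited feedback change by at most three bits. Between these extremes, we show that the capacity is given, to within $O(\log m)$ bits, by the formula of Vahid and Avestimehr with the feedback rate $R_f$ replaced by $\log(1+R_f)$. If the function is instead a random polynomial of fixed degree $D$, then for $m\le n/2$, $R_f\ge m$ and large $m$, the feedback gain is of order $\min(m,R_f^{1/(D+1)})$. The converse allows arbitrary codes and any number of feedback rounds.

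## I. INTRODUCTION

Feedback can increase the capacity of an interference channel by an unbounded amount [2]. Vahid and Avestimehr [1] determined how much feedback this takes in the symmetric linear deterministic model [3]. Under weak interference, every feedback bit adds one bit to the sum-rate, until the capacity with unlimited feedback is reached. Thus the total feedback needed equals the gain obtained. They also raised the question of what happens without linearity.

Vahid, Suh and Avestimehr [4] extended the bound of one bit per feedback bit to El Gamal–Costa channels [5], and approximated the symmetric Gaussian sum-rate capacity. Symmetric channels with more users are treated in [6], and intermittent feedback in [7]. The converses of [1], [4] charge one bit for every feedback bit. They therefore cannot distinguish a link of rate $m$ from an unlimited one.

In this paper we show how far the exchange rate of [1] can deteriorate while the two endpoints stay in place. We scramble each direct link by a random function known to its receiver. The whole capacity curve of [1] for weak interference then reappears, with the feedback rate on a logarithmic scale. Scramblers of bounded degree give a family of intermediate power laws.

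The cost of describing the scrambler does not by itself give a converse. A receiver can feed back raw outputs, decoded messages, or functions of many time slots, and it can adapt to what it hears over arbitrarily many rounds. Our main tool is an inequality that covers all such strategies. Its proof uses dependence balance [8] and an adaptation of the density-restoring partitions of communication complexity [9], [10], which are related to presampling for random oracles [11]. The underlying three-party problem resembles key agreement with a helper [12]. The main additional ingredient is Lemma 4.4, which removes all dependence on the number of rounds.

Section II gives the model and the results. Section III describes the coding scheme, and Section IV proves the converse. Section V compares the resulting trade-offs, and Section VI concludes.

## II. PROBLEM SETUP AND THE MAIN RESULT

Logarithms are binary. Fix integers $n,m,D$ with $2\le m\le 2n/3$ and $1\le D\le m$. A *table* is a map $\mathbb F_2^m\to\mathbb F_2^m$ whose coordinates are polynomials of degree at most $D$. When $D=m$, every map is a table.

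In slot $k$, transmitter $i$ sends $X_{i,k}\in\mathbb F_2^n$. Write $V_{i,k}$ for its top $m$ bits, $N_{i,k}$ for its top $n-m$ bits, and $P_{i,k}$ for its bottom $m$ bits. The outputs are

$$
\begin{aligned}
Y_{1,k}&=\big(N_{1,k},\;G_{1,k}(P_{1,k})\oplus V_{2,k},\;G_{1,k}\big),\\
Y_{2,k}&=\big(N_{2,k},\;G_{2,k}(P_{2,k})\oplus V_{1,k},\;G_{2,k}\big),
\end{aligned}\tag{1}
$$

where the $G_{i,k}$ are independent, uniformly random tables. This is a discrete memoryless interference channel. Replacing every $G_{i,k}$ by the identity gives the channel of [1].

The messages $W_1,W_2$ are independent and uniform. After each slot, each receiver sends its own transmitter a prescribed number of bits, which may be any function of its outputs so far. Over $K$ slots, each link carries at most $KR_f$ bits. Let $C_{\rm sum}(R_f)$ be the sum-rate capacity under vanishing average error probability.

For the unscrambled channel, the sum-rate capacity found in [1] is $\Phi(R_f)$, where

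$$\Phi(r)=\min\{\,2\max(m,n-m)+2r,\;2n-m\,\}.\tag{2}$$

We will see that, for every $D$,

$$\Phi(0)-2\le C_{\rm sum}(0)\le\Phi(0),\qquad \Phi(\infty)-3\le C_{\rm sum}(\infty)\le\Phi(\infty).\tag{3}$$

Our main result describes everything in between.

*Theorem 2.1:* Let $D=m$. For every $R_f\ge0$,

$$-2\log m-9\;\le\;C_{\rm sum}(R_f)-\Phi\big(\log(1+R_f)\big)\;\le\;18\log m+46.\tag{4}$$

In particular, let $n\to\infty$ with $m/n\to\alpha$ and $R_f=2^{\beta n}$, where $\beta\ge0$. Then:

- Case 1 ($\alpha\in[0,\frac12]$): $C_{\rm sum}/n\to\min(2-2\alpha+2\beta,\;2-\alpha)$.
- Case 2 ($\alpha\in[\frac12,\frac23]$): $C_{\rm sum}/n\to\min(2\alpha+2\beta,\;2-\alpha)$.

These are the expressions of [1], where they hold with $R_f=\beta n$.

*Theorem 2.2:* Let $m\le n/2$ and $R_f\ge m$, and put $x=R_f^{1/(D+1)}$. Then

$$\min(m,x)-5\;\le\;C_{\rm sum}(R_f)-\Phi(0)\;\le\;\min\{m,\;(4D+16)x+16\log m+40\}.\tag{5}$$

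## III. TRANSMISSION STRATEGIES

Consider first $n=4$ and $m=D=2$. Each transmitter sends a fresh bit, a relayed bit, and a two-bit private symbol. Receiver 1 already knows the bit relayed by transmitter 2, which narrows its own private symbol to a short list. For each candidate, it feeds back the value that the other user's fresh bit would have to take. Transmitter 1 knows the right candidate, so it learns that bit and relays it. In general, learning $s$ bits in this way takes a list of about $2^s$ candidates.

It is convenient to define

$$Z_{1,k}(p)=G_{1,k}(p)\oplus G_{1,k}(P_{1,k})\oplus V_{2,k},\tag{6}$$

and $Z_{2,k}$ symmetrically. Receiver 1 knows the table $Z_{1,k}$, and $Z_{1,k}(P_{1,k})=V_{2,k}$.

Put $d=\min(m,n-m)$. Choose an integer $s$ with $0\le 2s\le 2d-m$, and let $u=m-d+2s$. Then $u\le d$ and $s\le d-s$. Transmission is in long blocks, and each input has the following form.

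- The top $d$ bits are $d-s$ fresh bits followed by $s$ relayed bits.
- If $n>2m$, the next $n-2m$ bits are fresh.
- The bottom $u$ bits carry a symbol of a private codeword.
- All other bits are zero.

The relayed bits are the other user's first $s$ fresh bits from the corresponding slot two blocks earlier. They are zero in the first two blocks. The last two blocks carry only relayed bits.

Each $P_{i,k}$ lies in a fixed $u$-dimensional subspace $\mathcal U$. Each $V_{i,k}$ consists of $d-s$ fresh bits, $s$ relayed bits and $m-d$ zeros. Receiver 1 reads its own user's fresh bits from $N_1$, so it knows the last $m-d+s$ coordinates of $V_{2,k}$. During the next block it feeds back one of two descriptions.

- **List.** It sends every $p\in\mathcal U$ for which $Z_{1,k}(p)$ agrees with the known coordinates, together with the first $s$ bits of $Z_{1,k}(p)$. For $p\ne P_{1,k}$, the vector $G_{1,k}(p)\oplus G_{1,k}(P_{1,k})$ is uniform. Hence the expected list size is at most $1+2^s$. With flag bits, the expected length is at most $1+(1+2^s)(1+u+s)<5m2^s$. By translation invariance, the lengths are i.i.d. whatever the inputs. So $R_f\ge5m2^s$ suffices, with probability tending to one as the blocks grow.
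- **Coefficients.** It sends the first $s$ coordinates of $Z_{1,k}$, restricted to $\mathcal U$. This takes at most $s(u+1)^D$ bits.

In either case, transmitter 1 recovers the first $s$ bits of $V_{2,k}$ and relays them. Receiver 1 reads them from $N_1$ and then knows $u$ coordinates of $V_{2,k}$. It can thus form the set of $p\in\mathcal U$ for which $G_{1,k}(p)$ and $G_{1,k}(P_{1,k})$ agree in these coordinates.

This set contains $P_{1,k}$ and has expected size at most $2$. It is therefore the output of a memoryless channel of capacity at least $u-1$, for which we choose the private code. Letting first the block length and then the number of blocks grow, each user achieves

$$(d-s)+(n-2m)^++u-1=\max(m,n-m)+s-1.\tag{7}$$

Since $\Phi(\infty)-\Phi(0)=2d-m$, the choices $s=0$ and $s=\lfloor(2d-m)/2\rfloor$ give the lower bounds in (3).

For Theorem 2.1, use lists with the largest admissible $s$ such that $5m2^s\le R_f$, or take $s=0$ if there is none. Then

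$$s\ge\min\{(2d-m)/2,\;\log(1+R_f)\}-\log(11m),$$

which gives the lower bound in (4). For Theorem 2.2 we have $u=2s$. Using coefficients with $s=\lfloor\min(m,x-1)/2\rfloor$ gives the lower bound in (5).

## IV. CONVERSE

We first prove an inequality for a three-party discussion, and then apply it to the channel. Two elementary facts are used repeatedly. The binary entropy satisfies $h(q)\le q\log(e/q)$. Also,

$$I(X;Y)\ge \mathbb E\,a(X)\tag{8}$$

whenever each value $x$ of $X$ confines $Y$ to a set of probability at most $2^{-a(x)}$.

### A. A three-party inequality

For $E\subseteq\mathbb F_2^m$, let $\mathrm{cl}(E)$ be the set of common zeros of all polynomials of degree at most $D$ that vanish on $E$. The values of a table on $E$ determine its values on $\mathrm{cl}(E)$. We need a concave increasing function $\sigma\ge0$ such that

$$\log|\mathrm{cl}(E)|\le\sigma(|E|)\quad\text{for all nonempty }E.\tag{9}$$

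If $D=m$, then $\mathrm{cl}(E)=E$ and we can take $\sigma(r)=\log(1+r)$.

For any $D$, we can take $\sigma(r)=Dr^{1/D}+1$. Indeed, the polynomials of degree at most $D$, restricted to any set of at least $2^t$ points, form a space of dimension at least $\sum_{j\le D}\binom tj$ [13], [14]. This sum is at least $(t/D)^D$, while the dimension on $\mathrm{cl}(E)$ is at most $|E|$. Taking $t=\lfloor\log|\mathrm{cl}(E)|\rfloor$ gives (9). Below, $\sigma$ is either of these two functions.

Let $A$ and $B$ be independent finite random variables, and put $\Theta=(A,B)$. Let $P=(P_1,\dots,P_K)$ be a function of $A$, and let $V=(V_1,\dots,V_K)$ be a function of $B$, each uniform on $(\mathbb F_2^m)^K$. Given $\Theta$, the tables $Z=(Z_1,\dots,Z_K)$ are independent, and $Z_k$ is uniform subject to $Z_k(P_k)=V_k$. Thus $Z$ is uniform and $I(\Theta;Z)=mK$.

A *discussion* is a finite sequence of bits $M_1,M_2,\dots$ with a fixed order of speakers. Each bit is a function of the earlier bits and of one of $A$, $B$, $Z$. We call it an $A$-bit, a $B$-bit or a $Z$-bit accordingly.

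*Lemma 4.1:* Suppose that there are at most $KR_f$ $Z$-bits. Let $\delta>0$ and $\nu=(R_f+m)/\delta$, and assume $\sigma(\nu)\le m$. For every set $\mathcal J$ of $A$-bits,

$$\sum_{t\in\mathcal J}\big[H(M_t|Z,M^{t-1})-H(M_t|B,M^{t-1})\big]\le K\Gamma,\tag{10}$$

where

$$\Gamma=2\sigma(2\nu)-\sigma(\nu)+2\delta+8\log m+18.\tag{11}$$

To prove this, we append the bits of $P$ to the discussion as final $A$-bits, and then refine the discussion. Put $\lambda=\sigma(\nu)$ and $\kappa=m+\lambda$, so that $m<\kappa\le2m$.

### B. Refining the discussion

A *pattern* $S$ assigns pairs $(p_k,v_k)$ to a nonempty set of $|S|$ slots. It is *true* if $(P_k,V_k)=(p_k,v_k)$ on all these slots. It is *present* if $Z_k(p_k)=v_k$ on all of them. A true pattern is present.

Initially, every slot is *open* and has an empty *exposed set* $E_k$. A pattern on open slots is *heavy* if, given the current transcript, it is true with probability greater than $2^{-\kappa|S|}$. No pattern is heavy initially, because $\kappa\le2m$.

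**Cleaning.** While a heavy pattern exists, take the first one, $S$, in a fixed order. Let $q$ and $q'$ be its conditional probabilities of being true and of being present.

1. If $q'\le2^{-(m-\delta-2)|S|}$, make a *direct test*: announce whether $S$ is true. If it is, close its slots.
2. Otherwise, make a *table test*: announce whether $S$ is present. If it is, then for each slot $k$ of $S$, add $p_k$ to $E_k$ and make a *report*. The report announces whether $P_k\in\mathrm{cl}(E_k)$. If so, it also gives $P_k$, and the slot is closed.

The transcript determines $(P_k,V_k)$ for every closed slot. A tested pattern is never heavy again, so cleaning terminates. An open slot is known to have $P_k\notin\mathrm{cl}(E_k)$. Consequently, each newly exposed point lies outside the previous closure, and imposes $m$ new independent linear constraints on $Z$.

**Rounds.** Each round consists of a *probe* followed by a *response*. A $Z$-bit takes one round. Its probe is empty, and its response is the bit followed by cleaning.

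An $A$-bit or $B$-bit $M_t$ is revealed gradually, in rounds that continue until the transcript determines it. Let $\pi$ be the conditional probability of its less likely value.

- If $\pi\ge1/3$, the probe is $M_t$.
- If $\pi<1/3$, the probe equals $1$ when $M_t$ takes its less likely value. Otherwise, it equals $1$ with probability $(1/2-\pi)/(1-\pi)$, using a fresh coin.

The response is cleaning. In the second case the probe is a fair bit, which either determines $M_t$ or doubles the probability of its less likely value. Only finitely many rounds contain a test, so every path terminates and the transcript tree is finite. We pad it with empty rounds to a common length.

Let $\omega_j$ be the response in round $j$, and let $T_j$ be the transcript just before it. Every probe outcome has probability at least $1/3$. Hence every pattern on the slots open at $T_j$ satisfies

$$\Pr(S\text{ is true}\mid T_j)\le3\cdot2^{-\kappa|S|}\le2^{-(\kappa-2)|S|}.\tag{12}$$

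At the end, all slots are closed. Indeed, $P$ is then known, so an open slot would have a single-slot pattern of probability at least $2^{-m}>2^{-\kappa}$.

The individual announcements, or *steps*, are of two kinds. The *$Z$-steps* are the $Z$-bits and the table tests; they are functions of $Z$ and the past. The *$\Theta$-steps* are the probes, direct tests and reports; they are independent of $Z$ given $\Theta$ and the past.

We write $\xi$ for a step and $T$ for its past. A sum over steps is taken over the corresponding nodes of the tree, each weighted by its probability.

*Lemma 4.2:* We have

$$\sum_{\Theta\text{-steps}}I(\xi;Z|T)+\sum_{Z\text{-steps}}I(\xi;\Theta|T)\le mK.\tag{13}$$

*Proof:* Each term is the decrease of $I(\Theta;Z|T)$ at that step. This quantity starts at $mK$ and stays nonnegative. ∎

The next lemma bounds what cleaning reveals to the holder of the tables. Define

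$$\Lambda=\sum_{\text{direct tests and reports}}H(\xi|Z,T).$$

*Lemma 4.3:* $\Lambda\le K\big(\sigma(2\nu)+\delta+\log m+5\big)$.

*Proof:* Let $\bar E$ be the expected final value of $\sum_k|E_k|$. The final transcript confines the uniform variable $Z$ to an affine space of codimension $m\sum_k|E_k|$. It therefore carries at least $m\bar E$ bits about $Z$.

The $Z$-bits contribute at most $KR_f$ of this information. The $\Theta$-steps contribute at most $mK$, by Lemma 4.2. A table test contributes at most $h(q')\le q'(m-\delta)|S|$, and these terms sum to $(m-\delta)\bar E$. Thus

$$\bar E\le K\nu.\tag{14}$$

For a direct test, $Z$ determines whether $S$ is present. Its contribution to $\Lambda$ is therefore at most

$$q'h(q/q')\le q\log(eq'/q)\le q|S|(\lambda+\delta+4).$$

We charge $\lambda+\delta+4$ to each slot closed by a direct test.

We bound the entropy of the reports by the expected length of a sequential code. Number the points of slot $k$ in the order in which they enter $\mathrm{cl}(E_k)$, breaking ties in a fixed way. Put

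$$w_l=\frac1{4ml},\qquad \bar w_c=1-\sum_{l\le c}w_l.$$

Then $\bar w_c\ge1/2$ for $c\le2^m$. Suppose that the closure grows from $c$ to $c'$ points. Assign probability $w_l/\bar w_c$ to the report that $P_k$ is point $l$, for $c<l\le c'$, and probability $\bar w_{c'}/\bar w_c$ to the negative report.

These probabilities telescope over the reports of one slot. If a report closes the slot, the total length is at most $\log(4m)+\sigma(|E_k|)$, by (9). Otherwise it is at most one bit.

Since $\lambda=\sigma(\nu)$, every slot is charged at most $\sigma(\nu+|E_k|)+\delta+\log m+5$ in total. Jensen's inequality and (14) finish the proof. ∎

The responses can make $A$ and $B$ dependent. To control this, we show that the information they carry about $P$ and about $V$ *separately* already accounts for almost $\kappa$ bits per slot.

*Lemma 4.4:* We have

$$\sum_j\big[I(\omega_j;P|T_j)+I(\omega_j;V|T_j)\big]\ge K(\kappa-6\log m-8).\tag{15}$$

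*Proof:* Let $I_j$ be the set of slots closed by $\omega_j$. These sets partition $\{1,\dots,K\}$. We construct auxiliary messages that list each $P_k$ before its slot is closed, at a total cost close to $\sum_jI(\omega_j;P|T_j)$. They are used only in this proof and are not added to the transcript.

*1) Construction.* We proceed in stages $i=1,\dots,m$. Stage $i$ works on a random set of slots $U_{i-1}$, where $U_0$ contains all slots. It produces a message $Q_{i,j}$ for each round $j$. Put $F_{0,j}=T_j$ and

$$F_{i,j}=\big(T_j,\;U_0,\dots,U_{i-1},\;(Q_{i',j'})_{i'\le i,\,j'\le j}\big).$$

To form $Q_{i,j}$, condition on $F_{i-1,j}$, on $U_{i-1}$, and on all earlier announcements of stage $i$. Look for a nonempty set $J\subseteq U_{i-1}$ of slots that are open at $T_j$ and not yet listed, and a value $p$, such that $P_J=p$ has conditional probability at least $2^{-i|J|}$. Announce whether $P_J=p$ for the first such pair. If it is, *list* these slots with their values. Repeat until no such pair remains.

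Let $U_i$ consist of the slots of $U_{i-1}$ that are never listed in stage $i$. The set $U_i$ depends on the entire transcript, but it is defined before stage $i+1$, so the construction is not circular.

Stage $m$ lists all remaining slots in the first round. Hence every slot $k$ is listed in exactly one stage $L_k\in\{1,\dots,m\}$, and this happens before the slot is closed. Write $L=(L_1,\dots,L_K)$ and $Q_j=(Q_{1,j},\dots,Q_{m,j})$. Then $H(L)\le K\log m$, and $F_{m,j}$ is a function of $(P,L,T_j)$.

*2) Cost of the messages.* A test in stage $i$ with success probability $q$ has entropy at most $q|J|(i+\log e)$. Summing over tests, and using that further conditioning reduces entropy, we get

$$\sum_jH(Q_j|T_j,L,Q^{j-1})\le\mathbb E\sum_kL_k+K\log e.\tag{16}$$

*3) Size of the levels.* Let $J_{i,j}=\{k\in I_j:L_k=i\}$. Fix $i\ge2$ and condition on $F_{i-1,j}$. The pair $(\omega_j,J_{i,j})$ determines a set $J$ and a value $p$ that $F_{i,j}$ must list.

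The slots of $J$ are open and were left unlisted by stage $i-1$. By the stopping rule of that stage, $P_J=p$ has conditional probability at most $2^{-(i-1)|J|}$. Applying (8) and then removing $J_{i,j}$ gives

$$I(\omega_j;F_{i,j}|F_{i-1,j})\ge(i-1)\,\mathbb E|J_{i,j}|-H(J_{i,j}|\omega_j,F_{i-1,j}).\tag{17}$$

This is trivially true for $i=1$ as well.

The pair $(\omega_j,F_{i-1,j})$ determines $J_{1,j},\dots,J_{i-1,j}$. Hence the subtracted entropies sum over $i$ to at most

$$H(L_{I_j}|\omega_j,T_j)\le\mathbb E|I_j|\log m.$$

Summing (17) over $i$ and $j$, we obtain

$$
\begin{aligned}
\mathbb E\sum_kL_k-K-K\log m&\le\sum_jI(\omega_j;F_{m,j}|T_j)\\
&\le\sum_jI(\omega_j;P,L|T_j)\\
&\le\sum_jI(\omega_j;P|T_j)+H(L).
\end{aligned}
$$

Together with (16), this yields

$$H(L)+\sum_jH(Q_j|T_j,L,Q^{j-1})\le\sum_jI(\omega_j;P|T_j)+K(3\log m+3).\tag{18}$$

*4) Combining the two sides.* Make the same construction for $V$, obtaining $L'$ and $Q'_j$. Let $\Psi_j=(L,L',Q^j,Q'^j)$, with $\Psi_0$ empty.

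Given $T_j$, the response $\omega_j$ determines a pattern on $I_j$ that $\Psi_j$ must list. Every listed pattern is true. By (8) and (12),

$$I(\omega_j;\Psi_j|T_j)\ge(\kappa-2)\,\mathbb E|I_j|.\tag{19}$$

On the other hand, $T_j$ contains $(T_{j-1},\omega_{j-1})$. Therefore

$$I(\omega_j;\Psi_j|T_j)\le H(\Psi_j|T_j,\Psi_{j-1})+H(\Psi_{j-1}|T_{j-1},\omega_{j-1})-H(\Psi_j|T_j,\omega_j).$$

The last two terms telescope, so (19) gives

$$(\kappa-2)K\le\sum_jH(\Psi_j|T_j,\Psi_{j-1}).$$

The right side is at most the sum of the left sides of (18) for $P$ and for $V$. This proves (15). ∎

*Proof of Lemma 4.1:* An announcement $\xi$ changes $I(A;B|T)$ by

$$I(\xi;\Theta|T)-I(\xi;A|T)-I(\xi;B|T).$$

For a probe of an $A$-bit, this change is $-I(\xi;B|T)$. For a probe of a $B$-bit, it is nonpositive. Since $I(A;B|T)$ starts at zero and stays nonnegative,

$$\sum_{\text{probes of }A\text{-bits}}I(\xi;B|T)\le\sum_j\big[I(\omega_j;\Theta|T_j)-I(\omega_j;A|T_j)-I(\omega_j;B|T_j)\big].$$

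For direct tests and reports, $I(\xi;\Theta|T)=I(\xi;Z|T)+H(\xi|Z,T)$. Lemma 4.2 thus gives $\sum_jI(\omega_j;\Theta|T_j)\le mK+\Lambda$. By Lemma 4.4,

$$\sum_{\text{probes of }A\text{-bits}}I(\xi;B|T)\le\Lambda-K\lambda+K(6\log m+8).\tag{20}$$

Let $a_t$ be the sum of $I(\xi;M_t|Z,T)$ over the probes of $M_t$, with $a_t=0$ for $Z$-bits. The transcript determines $M^{t-1}$ before these probes begin, so $a_t\le H(M_t|Z,M^{t-1})$. The final transcript $T_{\rm end}$ determines the whole discussion, so

$$\sum_tH(M_t|Z,M^{t-1})\le I(\Theta;T_{\rm end}|Z)=\sum_ta_t+\Lambda.$$

It follows that

$$\sum_{t\in\mathcal J}H(M_t|Z,M^{t-1})\le\sum_{t\in\mathcal J}a_t+\Lambda.\tag{21}$$

A probe of $M_t$ depends only on $M_t$, $T$ and a fresh coin. Hence

$$I(\xi;M_t|Z,T)\le I(\xi;M_t|T)=I(\xi;B|T)+I(\xi;M_t|B,T).$$

Over the probes of $M_t$, the last terms sum to at most $H(M_t|B,M^{t-1})$. By (20) and (21), the left side of (10) is at most

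$$2\Lambda-K\lambda+K(6\log m+8).$$

Lemma 4.3 bounds this by $K\Gamma$. ∎

### C. The bound for the interference channel

Given the past and the current inputs, the table $Z_{1,k}$ in (6) is uniform subject to $Z_{1,k}(P_{1,k})=V_{2,k}$. The vector $G_{1,k}(P_{1,k})\oplus V_{2,k}$ is uniform and independent of it. Together, they are equivalent to the last two components of $Y_{1,k}$.

That vector therefore acts only as private randomness at the receiver. By averaging, we can fix all private randomness without increasing the error probability. We may thus assume that the code is deterministic and that $Y_{i,k}=(N_{i,k},Z_{i,k})$, with the tables generated by (6).

Let $b$ be the dimension of the space of polynomials of degree at most $D$. Since $X_{1,k}$ is a function of $(W_1,Y_1^{k-1})$,

$$H(Y_1^K|W_1)=Km(b-1)+\sum_kH(V_{2,k}|W_1,Y_1^{k-1}).\tag{22}$$

**Unlimited feedback.** We follow the argument of [2]. Fano's inequality, (22), and $H(Y_{1,k})\le n-m+mb$ give

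$$KR_1\le Kn-\sum_kH(V_{2,k}|W_1,Y_1^{k-1})+o(K).$$

Also,

$$
\begin{aligned}
KR_2-o(K)&\le I(W_2;Y_1^K,Y_2^K|W_1)\\
&\le\sum_kH(X_{2,k}|W_1,Y_1^{k-1},Y_2^{k-1})\\
&\le K(n-m)+\sum_kH(V_{2,k}|W_1,Y_1^{k-1}).
\end{aligned}
$$

Adding the two bounds gives $C_{\rm sum}(R_f)\le2n-m$ for every $R_f$.

**Limited feedback.** The chain rule gives

$$H(Y_1^K)\le H(Y_1^K,V_1^K)\le\sum_kH(V_{1,k}|Y_1^{k-1},V_1^{k-1})+K\big((n-2m)^++mb\big).$$

Combining this with (22), and doing the same for user 2, we get

$$K(R_1+R_2)\le K\Phi(0)+\Delta_1+\Delta_2+o(K),\tag{23}$$

where

$$\Delta_1=\sum_k\big[H(V_{1,k}|Y_1^{k-1},V_1^{k-1})-H(V_{1,k}|W_2,Y_2^{k-1})\big]$$

and $\Delta_2$ is defined symmetrically. Without feedback, $H(V_{1,k}|W_2,Y_2^{k-1})\ge H(V_{1,k}|V_1^{k-1})$. Hence $\Delta_i\le0$ in that case, which completes the proof of (3).

We now show that $\Delta_1\le K\Gamma$. If $\sigma(\nu)>m$, this follows from $\Delta_1\le Km$. Otherwise, we simulate the code by a discussion.

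Take uniform pads $\bar P^K$ and $\bar V^K$, independent of each other and of all channel variables. Set

$$A=(W_1,\bar P^K),\qquad B=(W_2,G_2^K,\bar V^K),$$

$$e_k=P_{1,k}\oplus\bar P_k,\qquad e_k'=V_{2,k}\oplus\bar V_k,\qquad \bar Z_k(p)=Z_{1,k}(p\oplus e_k)\oplus e_k'.$$

Given $(A,B,\bar Z^{k-1})$, the table $\bar Z_k$ is uniform subject to $\bar Z_k(\bar P_k)=\bar V_k$. So $(A,B,\bar P^K,\bar V^K,\bar Z^K)$ has the law required in Lemma 4.1. In slot $k$, the discussion proceeds as follows.

1. The holder of $A$ announces $V_{1,k}$, then any remaining bits of $N_{1,k}$, and then $e_k$.
2. The holder of $B$ announces $e'_k$. This is possible because $B$ and $V_1^{k-1}$ determine $Y_2^{k-1}$, and hence $V_{2,k}$.
3. The holder of $\bar Z^K$ reconstructs $Y_1^k$ and announces the feedback of receiver 1.

Let $\Pi_k$ be the discussion before slot $k$. The pair $(\bar Z^K,\Pi_k)$ is equivalent to

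$$\big(Y_1^{k-1},\;V_1^{k-1},\;e^{k-1},\;e'^{\,k-1},\;\bar Z_k,\dots,\bar Z_K\big).$$

The tables $\bar Z_k,\dots,\bar Z_K$ are independent of the other components and $V_{1,k}$ taken together. The padded values $e,e'$ are independent of the channel variables. Therefore

$$H(V_{1,k}|\bar Z^K,\Pi_k)=H(V_{1,k}|Y_1^{k-1},V_1^{k-1}).$$

Since $(B,\Pi_k)$ determines $(W_2,Y_2^{k-1})$, we also have

$$H(V_{1,k}|B,\Pi_k)\le H(V_{1,k}|W_2,Y_2^{k-1}).$$

Lemma 4.1, applied to the bits of $V_1^K$, now gives $\Delta_1\le K\Gamma$. The same bound holds for $\Delta_2$. By (23), for every $\delta>0$,

$$C_{\rm sum}(R_f)\le\min\{\Phi(0)+2\Gamma,\;2n-m\}.\tag{24}$$

For Theorem 2.1, take $\delta=1$ and $\sigma(r)=\log(1+r)$. Then

$$\Gamma\le\log(1+R_f+m)+8\log m+22\le\log(1+R_f)+9\log m+23.$$

For Theorem 2.2, take $\delta=x$ and $\sigma(r)=Dr^{1/D}+1$. Since $R_f\ge m$, we have $\nu\le2x^D$. Thus $\sigma(2\nu)\le D4^{1/D}x+1\le(D+3)x+1$, and

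$$\Gamma\le(2D+8)x+8\log m+20.$$

Substituting these bounds in (24) completes the proofs of both theorems. ∎

## V. COMPARISON

Let $m\le n/2$. Unlimited feedback then adds $m+O(1)$ bits to the sum-rate capacity, for every scrambler considered here. Fix $0<\varepsilon<1$ and let $m\to\infty$. The table shows the rate per feedback link that is necessary and sufficient for a gain of $\varepsilon m$.

| Scrambler | Feedback rate |
|---|---|
| None [1] | $\varepsilon m/2$ |
| Random affine map | $\Theta(m^2)$ |
| Random polynomial of fixed degree $D$ | $\Theta(m^{D+1})$ |
| Uniformly random function | $2^{\varepsilon m/2+O(\log m)}$ |

The second row shows that the exchange rate of [1] already fails for an affine channel, once its coefficients change in every slot and are known only at the receiver.

## VI. CONCLUSION

For cross gains $2\le m\le2n/3$, we found the sum-rate capacity of the interference channel with uniformly scrambled direct links to within $O(\log m)$ bits, at every feedback rate. It follows the curve of the linear deterministic channel, with the feedback rate replaced by its logarithm. For $m\le n/2$ and $R_f\ge m$, scramblers of fixed degree give power laws, which we determined up to constant factors. The sharp constants in those laws and the range $m>2n/3$ remain to be studied.

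## REFERENCES

[1] A. Vahid and A. S. Avestimehr, "The two-user deterministic interference channel with rate-limited feedback," arXiv:1004.5132, 2010.

[2] C. Suh and D. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Transactions on Information Theory*, 2011.

[3] A. S. Avestimehr, S. Diggavi, and D. Tse, "Wireless network information flow: A deterministic approach," *IEEE Transactions on Information Theory*, 2011.

[4] A. Vahid, C. Suh, and A. S. Avestimehr, "Interference channels with rate-limited feedback," *IEEE Transactions on Information Theory*, 2012.

[5] A. El Gamal and M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Transactions on Information Theory*, 1982.

[6] M. Ashraphijuo, V. Aggarwal, and X. Wang, "On the symmetric $K$-user interference channels with limited feedback," arXiv:1403.0957, 2014.

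[7] C. Karakus, I.-H. Wang, and S. Diggavi, "Gaussian interference channel with intermittent feedback," arXiv:1408.4590, 2014.

[8] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Transactions on Information Theory*, 1989.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM Journal on Computing*, 2016.

[10] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," arXiv:1703.07666, 2017.

[11] D. Unruh, "Random oracles and auxiliary input," in *Proceedings of CRYPTO*, 2007.

[12] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Transactions on Information Theory*, 2000.

[13] P. Keevash and B. Sudakov, "Set systems with restricted cross-intersections and the minimum rank of inclusion matrices," *SIAM Journal on Discrete Mathematics*, 2005.

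[14] I. Ben-Eliezer, R. Hod, and S. Lovett, "Random low-degree polynomials are hard to approximate," *Computational Complexity*, 2012.
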